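# Cone Quasi-Concave Objectives under Bounded Trade-offs: Sharp Regularity and Coding Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Charnes, Huang, Rousseau, Sun and Wei call a vector function $W$-quasiconcave if, along every segment, it exceeds the componentwise minimum of its end values by a vector of the cone $W$. We determine how irregular such a function with $\ell$ components can be when $W$ is the dominance cone of all weightings with ratios at most $R>1$.

For fixed $0<\alpha<1$ there is a threshold at $\ell$ of order $R^{2/(1+\alpha)}$, with constants depending only on $\alpha$. Below it, every bounded $W$-quasiconcave function on a segment has finite $(1/\alpha)$-variation. Above it, every real function of finite $(1/\alpha)$-variation is the sum of the components of one.

If $R\to\infty$ and $\ell=R^{\beta+o(1)}\ge2$, the largest dimension of the nondominated frontier of a bounded one-variable $W$-quasiconcave program tends to $1$ for $\beta\le1$, tends to $\beta/(2-\beta)$ for $1<\beta<2$, and is $R^{\beta-2+o(1)}$ for $\beta\ge2$.

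## 1. Introduction

Yu [13] generalized Pareto optimality by replacing the nonnegative orthant with a dominance cone. Charnes, Huang, Rousseau, Sun and Wei [3] let that cone play two parts. It selects the nondominated solutions, and it also enters their definition of a "cone quasi-concave" objective. They construct cones $W=-V^*$ from cones $V$ of admissible weights, widening the orthant to reflect a decision maker's priorities. But a wider cone also admits more objective functions. How much of quasiconcavity survives the widening?

For the orthant, the definition says that each objective is quasiconcave. Bounded objectives then have bounded variation along every segment. Conversely, by Jordan's decomposition, every function of bounded variation on a segment is a sum of two quasiconcave functions. We ask what replaces these facts when the ratios of the admissible weights are bounded by $R$.

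The answer depends on the number $\ell$ of objectives. For each $0<\alpha<1$, bounded variation is replaced by finite $(1/\alpha)$-variation at

$$\ell\asymp_\alpha R^{2/(1+\alpha)}.$$

The regularity statement holds below this threshold, and the decomposition statement holds above it. For any fixed number $n$ of variables, this is also the order of the number of continuous objectives needed to obtain every $\alpha$-Hölder function on the cube as their sum. Lipschitz functions need exactly $n+1$, whatever the value of $R$.

I know of no earlier result of this kind for the class in [3]. For cones containing the orthant, that class includes the more commonly studied functions with convex upper level sets [3, Lemma 2.4]. Zaffaroni [14] studied sums of ordinary quasiconvex functions in a different setting. Closest in spirit are the results of Daniilidis, Deville and Durand-Cartagena [5] and Durand-Cartagena and Tyson [6] on curves satisfying a relaxed three-point inequality. In [5], an error parameter below $1/d$ forces rectifiability in Euclidean $d$-space. Our three-point condition involves order rather than distance, and it leads to a continuous range of exponents.

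The proofs rest on a link with families of sets having small intersections. The estimates adapt Johnson's second-moment argument [9] and the "own subset" argument for cover-free families [7]. The constructions combine the polynomial codes of Kautz and Singleton [10], Gilbert's greedy codes [8], and Assouad's cyclic reuse of coordinates across scales [1].

## 2. Bounded Trade-off Cones and Cone Quasiconcavity

This section fixes notation and records one consequence of the definition.

In the objective space $E^\ell$ we use $\|w\|=\sum_i|w_i|$. In the decision space $E^n$, $|x|$ is the Euclidean norm. The minimum $u\wedge v$ and the positive and negative parts $w^\pm$ are taken componentwise. Throughout, $R>1$.

**Definition 2.1:** Let $V_R$ be the cone spanned by $[1,R]^\ell$, and let $V_R^*$ be its negative polar. Put

$$\mu(w)=\min_{p\in[1,R]^\ell}p^tw=\|w^+\|-R\|w^-\|,\qquad W_R=-V_R^*=\{w:\mu(w)\ge0\}.$$

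The function $\mu$ is additive over blocks of coordinates, and $|\mu(w)-\mu(w')|\le R\|w-w'\|$. The cone $W_R$ contains $E^\ell_+$. It is acute, since each of its nonzero vectors has positive component sum.

**Definition 2.2 [3]:** Let $S\subset E^n$ be convex and $g:S\to E^\ell$. For $x,y\in S$ and $z\in[x,y]$, put

$$\Delta_g=\Delta_g(x,z,y)=g(z)-g(x)\wedge g(y).$$

The function $g$ is "$W$-quasiconcave" if always $\Delta_g\in W$. It is "strictly $W$-quasiconcave" if $\Delta_g\in\operatorname{Int}W$ whenever $x,z,y$ are distinct. A point $g(x)$ is "nondominated" if no $y\in S$ has $g(y)-g(x)\in W\setminus\{0\}$.

The $i$-th component of $\Delta_g$ is $\max\{g_i(z)-g_i(x),\,g_i(z)-g_i(y)\}$. Hence, for any two functions $g$ and $\psi$,

$$\|\Delta_{g+\psi}-\Delta_g\|\le\|\psi(z)-\psi(x)\|+\|\psi(z)-\psi(y)\|.\tag{2.1}$$

**Lemma 2.1:** Let $g$ be $W_R$-quasiconcave on an interval $I$, and let $g(I)$ have diameter $D$. For $x\le z\le y$ in $I$,

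$$\|(g(x)\wedge g(y)-g(z))^+\|\le 2D/R.$$

**Proof:** The left side is $\|\Delta_g^-\|\le\|\Delta_g^+\|/R$, and $\|\Delta_g\|\le2D$ by (2.1). Q.E.D.

**Definition 2.3:** For $g:[0,1]\to E^\ell$ and $s\ge1$, the $s$-variation is

$$\operatorname{Var}_s(g)=\sup_{x_0<\dots<x_N}\ \sum_j\|g(x_{j+1})-g(x_j)\|^s.$$

The "index" of $g$ is the infimum of those $s\ge1$ for which this is finite. Let $\sigma(\ell,R)$ be the supremum of the indices of all bounded $W_R$-quasiconcave functions $g:[0,1]\to E^\ell$.

## 3. Regularity of Cone Quasiconcave Objectives

We first estimate finite sequences in Lemmas 3.1 and 3.2. Applying these estimates at all scales gives Theorem 3.1, for $\ell$ below $R^2$, and Theorem 3.2, for larger $\ell$. No continuity is assumed.

For $\eta>0$, call $u^0,\dots,u^N\in E^\ell$ "$\eta$-unimodal" if

$$\|(u^{j_1}\wedge u^{j_3}-u^{j_2})^+\|\le\eta\qquad\text{whenever }j_1<j_2<j_3.$$

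The reversed sequence is then $\eta$-unimodal too. Define the "descents" and the total range by

$$d_i^j=(u_i^j-u_i^{j+1})^+,\qquad \Lambda=\sum_i\big(\max_ju_i^j-\min_ju_i^j\big).$$

**Lemma 3.1:** For an $\eta$-unimodal sequence and $h>0$, the descents not exceeding $h$ have sum at most $\Lambda+N\sqrt{2\ell h\eta}$.

**Proof:** Fix a coordinate $i$ and a level $t$. Suppose the set $A=\{j:u_i^j>t\}$ has $a_i(t)$ elements and $r_i(t)$ runs, a run being a maximal block of consecutive indices.

There are $(r_i(t)-1)^+a_i(t)$ pairs consisting of a run and an index $k\in A$ outside it. For such a pair, let $j$ be the end of the run nearest $k$, and let $j'$ be the neighbor of $j$ in the direction of $k$. Then $j'$ lies strictly between $j$ and $k$, and

$$u_i^{j'}\le t<\min(u_i^j,u_i^k).\tag{3.1}$$

Different pairs give different ordered pairs $(j,k)$. There are at most $N^2$ ordered pairs with $|j-k|\ge2$. For each of them, the lengths of the $t$-intervals (3.1), summed over $i$, total at most $\eta$. Hence

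$$\sum_i\int(r_i(t)-1)^+a_i(t)\,dt\le N^2\eta.\tag{3.2}$$

Let $\nu_i(t)$ count the indices $j$ with $d_i^j\le h$ and $u_i^{j+1}\le t<u_i^j$. Each such index ends a run, so $\nu_i\le r_i$. Put

$$X_i(t)=\int_t^\infty(\nu_i(\tau)-1)^+d\tau,\qquad X_i=X_i(-\infty).$$

An index $j$ contributes to $\int_t^\infty\nu_i$ only if $u_i^j>t$, and then it contributes at most $h$. Thus $X_i(t)\le h\,a_i(t)$, and

$$X_i^2=2\int(\nu_i(t)-1)^+X_i(t)\,dt\le2h\int(r_i(t)-1)^+a_i(t)\,dt.$$

By (3.2) and the Cauchy–Schwarz inequality, $\sum_iX_i\le N\sqrt{2\ell h\eta}$. The sum to be estimated is $\sum_i\int\nu_i\le\Lambda+\sum_iX_i$. Q.E.D.

**Lemma 3.2:** Let $u^0,\dots,u^N$ be $\eta$-unimodal, and put $U=\sum_j\|u^{j+1}-u^j\|$.

(i) $U\le6\Lambda+4N\eta\sqrt\ell$.

(ii) Suppose that the sequence has diameter at most $1$, that $\eta=2/R$, and that $R\ge256$. Then $U\le N/16+4R^{4T}$, where $T=\lceil2^{16}\ell/R^2\rceil+1$.

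**Proof:** By reversal, it suffices to bound the sum of the descents by half of each stated quantity.

(i) By Lemma 3.1, the descents not exceeding $2\eta$ total at most $\Lambda+2N\eta\sqrt\ell$.

If $d_i^j>2\eta$, then $\eta$-unimodality gives $u_i^k\le u_i^{j+1}+\eta$ for every $k>j$. For fixed $i$, the intervals $(u_i^{j+1}+\eta,\,u_i^j]$ belonging to these descents are therefore disjoint. Each is longer than $d_i^j/2$, so these descents total at most $2\Lambda$.

(ii) Put $h=2^{-14}R/\ell$. By Lemma 3.1, the descents not exceeding $h$ total at most $\Lambda+N/64$. Call $j$ "heavy" if the descents $d_i^j>h$ at step $j$ total more than $2\eta$. We count the heavy indices.

For heavy $j$, choose a minimal set $J$ of coordinates with $d_i^j>h$ on $J$ and $\sum_Jd_i^j>2\eta$. Then $|J|\le2\eta/h+1\le T$. For $i\in J$ put

$$m_i=\lfloor2(u_i^j-u_i^0)/h\rfloor,\qquad\tau_i=u_i^0+m_ih/2.$$

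Then

$$u_i^j\ge\tau_i>u_i^{j+1}+d_i^j/2,\qquad \sum_J|m_i|\le2/h+T\le T(R+1).$$

No $k>j$ has $u_i^k\ge\tau_i$ for all $i\in J$. This is clear for $k=j+1$, and for larger $k$ it would give $\|(u^j\wedge u^k-u^{j+1})^+\|>\eta$. So $j$ is the last index meeting all these thresholds, and the label $(J,(m_i)_{i\in J})$ determines $j$.

Give each possible label the weight $R^{-3|J|}\exp(-\sum_J|m_i|/R)$. The total weight of all labels is at most

$$\big(1+R^{-3}(1+2R)\big)^\ell\le e^{3T}.$$

The label of a heavy index has weight at least $R^{-3T}e^{-2T}$. Hence there are at most $(e^5R^3)^T\le R^{4T}$ heavy indices.

The descents at any one step total at most $1$. Also $\Lambda\le\ell\le TR^2\le R^{4T}$ and $2\eta\le1/64$. The sum of all descents is therefore at most

$$\Lambda+N/64+2\eta N+R^{4T}\le N/32+2R^{4T}.$$

Q.E.D.

**Theorem 3.1:** Let $0<\alpha<1$, and suppose that

$$R>400\cdot12^{1/(1-\alpha)}\,\ell^{(1+\alpha)/2}.\tag{3.3}$$

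Then $\sigma(\ell,R)<1/\alpha$. Moreover, every $W_R$-quasiconcave $g:[0,1]\to E^\ell$ whose image has finite diameter $D$ satisfies $\operatorname{Var}_{1/\alpha}(g)\le KD^{1/\alpha}$, with $K=K(\ell,R,\alpha)$.

**Proof:** We may assume $D=1$. Choose $\alpha'\in(\alpha,1)$ for which (3.3) still holds, and put $\theta=1-\alpha'$.

For an interval $I$, let $D(I)$ be the diameter of $g(I)$, and let $\Lambda(I)$ be the sum of the oscillations of the $g_i$ on $I$. Let $\mathcal D(N)$ and $\mathcal L(N)$ be the suprema of $\sum D(I)$ and $\sum\Lambda(I)$ over partitions of $[0,1]$ into $N$ consecutive closed intervals. Degenerate intervals are allowed, so both quantities are nondecreasing in $N$. They are at most $N$ and $\ell N$, respectively.

Divide an interval $I$ into $I_1,\dots,I_M$, and choose two points in each part. If $D(I)>0$, Lemma 2.1 shows that the values of $g$ at these $2M$ points, taken in order, are $(2D(I)/R)$-unimodal. Lemma 3.2(i) gives

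$$\sum_kD(I_k)\le6\Lambda(I)+16M\sqrt\ell\,D(I)/R.$$

Apply the same lemma to each coordinate separately, with its own choice of points, and add. This gives

$$\sum_k\Lambda(I_k)\le6\Lambda(I)+16M\ell\,D(I)/R.$$

Both inequalities are trivial if $D(I)=0$. Grouping $MN$ intervals into $N$ groups of $M$, we obtain

$$\mathcal D(MN)\le6\mathcal L(N)+16M\sqrt\ell\,\mathcal D(N)/R,\tag{3.4}$$

$$\mathcal L(MN)\le6\mathcal L(N)+16M\ell\,\mathcal D(N)/R.\tag{3.5}$$

The sharp exponent comes from using these recurrences with different values of $M$. Choose powers of two with

$$12^{1/\theta}\le M_1<2\cdot12^{1/\theta},\qquad\sqrt\ell<M_2\le2\sqrt\ell,$$

and put $B=32M_1\ell/R$. We claim that, for all powers of two $N$,

$$\mathcal D(N)\le K_0N^\theta,\qquad\mathcal L(N)\le K_0BN^\theta.$$

Choose $K_0$, independently of $g$, so that this holds for $N\le\max(M_1,M_2)$. For larger $N$, induction and (3.5) with $M=M_1$ give

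$$\mathcal L(N)\le K_0N^\theta\big(6BM_1^{-\theta}+16M_1\ell/R\big)\le K_0BN^\theta.$$

Induction and (3.4) with $M=M_2$ give

$$\mathcal D(N)\le K_0N^\theta\ell^{-\theta/2}(6B+32\ell/R)\le K_0N^\theta\,\frac{200M_1\ell^{(1+\alpha')/2}}{R}\le K_0N^\theta.$$

This proves the claim. Hence $\mathcal D(N)\le2K_0N^\theta$ for every $N$.

Now take any $x_0<\dots<x_N$. The intervals carrying the $k$ largest increments of $g$ belong to a partition into at most $3k$ intervals. The $k$-th largest increment is thus at most

$$\mathcal D(3k)/k\le6K_0k^{-\alpha'}.$$

Summing $s$-th powers bounds $\operatorname{Var}_s(g)$ for every $s>1/\alpha'$. Q.E.D.

**Theorem 3.2:** There is an absolute constant $C$ such that, for $R\ge256$ and all $\ell$,

$$\sigma(\ell,R)\le C(1+\ell/R^2)\log R.$$

**Proof:** Keep the preceding notation, take $T$ from Lemma 3.2(ii), and put $M=\lceil R^{5T}\rceil$. Applying that lemma to the values of $g/D(I)$ gives

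$$\sum_{k=1}^MD(I_k)\le(M/8+4R^{4T})D(I)\le\tfrac12MD(I).$$

Thus $\mathcal D(M^k)\le(M/2)^k$. With $\alpha'=1/\log_2M$, it follows that $\mathcal D(N)\le MN^{1-\alpha'}$ for all $N$. The last paragraph of the preceding proof bounds the index of $g$ by $\log_2M$. Q.E.D.

## 4. Construction of Irregular Objectives

We now show that these estimates have the right order, up to logarithms in the case of Theorem 3.2. Lemma 4.1 turns a code into a curve, and Theorem 4.1 supplies the codes. Theorems 4.2–4.4 draw the consequences.

**Definition 4.1:** An "$\alpha$-carrier" for $W_R$ is an $\alpha$-Hölder function $\gamma:[0,1]\to E^\ell$ with component sum zero such that, for some $c>0$,

$$\mu(\Delta_\gamma(x,z,y))\ge c\,(y-x)^\alpha\qquad\text{whenever }x\le z\le y.$$

A carrier is strictly $W_R$-quasiconcave, and it remains a carrier when zero components are appended. Taking $z=x$ gives $\|\gamma(x)-\gamma(y)\|\ge c|x-y|^\alpha$. Thus both its index and the Hausdorff dimension of its image equal $1/\alpha$.

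**Lemma 4.1:** Let $0<\alpha<1$ and $\varepsilon=1/(72R)$. Let $a,b$ be positive integers with

$$b^\alpha\ge2,\quad b^{1-\alpha}\ge2,\quad b^{-\alpha(a+1)}\le\varepsilon,\quad b^{1-(1-\alpha)(a+1)}\le\varepsilon.\tag{4.1}$$

Let $u^j\in E_+^m$, $j\in\mathbb Z$, have norm one. Suppose that, for $j\ne j'$, the overlap $\|u^j\wedge u^{j'}\|$ is

(a) zero if $|j-j'|\le3$;

(b) at most $\varepsilon$ if $|j-j'|\le2b+1$;

(c) at most $\varepsilon b^\alpha$ if $|j-j'|\le2b^{a+1}+1$.

Then there is an $\alpha$-carrier with $(2a+1)m$ components.

**Proof:** Let $\varphi(x)=(1-|x|)^+$. For each level $\kappa=0,1,2,\dots$ put

$$\gamma_\kappa(x)=b^{-\alpha\kappa}\sum_j\varphi(b^\kappa x-j)\,u^j.$$

Call $j$ "active" at $x$ if its coefficient is nonzero. At most two indices are active at a point. The vector $\gamma_\kappa(x)$ is nonnegative, has norm $b^{-\alpha\kappa}$, and satisfies

$$\|\gamma_\kappa(x)-\gamma_\kappa(y)\|\le2b^{-\alpha\kappa}\min(1,b^\kappa|x-y|).\tag{4.2}$$

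Take $2a+1$ blocks of $m$ coordinates. Place $\gamma_\kappa$ in block $\kappa\bmod(2a+1)$, and let $\gamma=\sum_\kappa\gamma_\kappa$. The component sum of $\gamma$ is constant, and summing (4.2) shows that $\gamma$ is $\alpha$-Hölder.

Let $x\le z\le y$ with $t=y-x>0$. Choose $k\ge1$ with $2b^{-k}\le t<2b^{1-k}$, and put $A=b^{-\alpha k}$. The levels with $|\kappa-k|\le a$ occupy different blocks, so their contributions to $\mu$ add. We estimate these first and then treat the other levels as a perturbation.

*Levels $k-a\le\kappa<k$.* Here $b^\kappa t<2$, so any two indices active somewhere on $[x,y]$ differ by at most $3$. By (a), each component of $\gamma_\kappa$ is, on $[x,y]$, a nonnegative multiple of a single tent function. It is therefore quasiconcave there, and $\mu(\Delta_{\gamma_\kappa})\ge0$.

*Levels $k\le\kappa\le k+a$.* If $j$ is active at $x$ and $j'$ at $y$, then

$$0<j'-j\le2b^{\kappa-k+1}+1.$$

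There are at most four such pairs. For nonnegative vectors, $(u+v)\wedge w\le u\wedge w+v\wedge w$. Hence (b) and (c) bound $\|\gamma_\kappa(x)\wedge\gamma_\kappa(y)\|$ by $4\varepsilon A$ for $\kappa=k$, and by $4\varepsilon b^{\alpha}b^{-\alpha\kappa}$ for $\kappa>k$. The latter bounds sum to at most $8\varepsilon A$. Since

$$\mu(\Delta_{\gamma_\kappa})\ge b^{-\alpha\kappa}-R\|\gamma_\kappa(x)\wedge\gamma_\kappa(y)\|,$$

these levels together contribute at least $A-12\varepsilon RA$.

*The other levels.* Let $\psi$ be their sum. By (4.2) and (4.1), any two values of $\psi$ on $[x,y]$ differ by at most

$$\sum_{\kappa>k+a}2b^{-\alpha\kappa}+\sum_{\kappa<k-a}2b^{(1-\alpha)\kappa}t\le4Ab^{-\alpha(a+1)}+8Ab^{1-(1-\alpha)(a+1)}\le12\varepsilon A.$$

By (2.1), adding $\psi$ lowers $\mu$ by at most $24\varepsilon RA$.

Altogether,

$$\mu(\Delta_\gamma)\ge A(1-36\varepsilon R)=A/2\ge t^\alpha/(4b).$$

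Subtracting a constant from one component makes the component sum zero and leaves $\Delta_\gamma$ unchanged. Q.E.D.

**Theorem 4.1:** Let $0<\alpha<1$. An $\alpha$-carrier for $W_R$ with $\ell$ components exists, and hence $\sigma(\ell,R)\ge1/\alpha$, if either

(i) $\ell\ge C_\alpha R^{2/(1+\alpha)}$, where $C_\alpha$ depends only on $\alpha$; or

(ii) $\alpha\le1/3$ and $\ell\ge C\alpha^{-1}R^2\log(2R)$, where $C$ is absolute.

**Proof:** (i) Put $a=\lceil3/(\alpha(1-\alpha))\rceil$ and $r=a+1$. Let $b=q$ be the least prime not smaller than

$$\max\{2^a,\ (r/\varepsilon)^{1/(1+\alpha)}\}.$$

By Bertrand's postulate, $q=O_\alpha(R^{1/(1+\alpha)})$. Conditions (4.1) hold because $\alpha a\ge3$, $(1-\alpha)a\ge3$ and $q^{-2}\le\varepsilon$.

Let $P_j$ be the polynomial of degree at most $r$ over $\mathbb F_q$ whose coefficients are the base-$q$ digits of $j\bmod q^{r+1}$, with the units digit as constant term. Index $m=4q^2$ coordinates by $(\mathbb Z/4)\times\mathbb F_q^2$. Let $u^j$ equal $1/q$ on

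$$\{(\lfloor j/q\rfloor\bmod4,\ \xi,\ P_j(\xi)):\xi\in\mathbb F_q\}$$

and zero elsewhere.

Suppose $0<|j-j'|\le2q+1$. Then $\lfloor j/q\rfloor$ and $\lfloor j'/q\rfloor$ differ by at most $3$. If they are unequal, the first entries separate the supports. If they are equal, $P_j-P_{j'}$ is a nonzero constant, and the supports are again disjoint. This proves (a) and (b).

If $0<|j-j'|\le2q^{a+1}+1<q^{r+1}$, then $P_j\ne P_{j'}$. They agree in at most $r$ points, so the overlap is at most $r/q\le\varepsilon q^\alpha$. This proves (c). Lemma 4.1 gives a carrier with $4(2a+1)q^2$ components.

(ii) Put $a=1$ and $b=\lceil\varepsilon^{-1/\alpha}\rceil$. Since $\alpha\le1/3$, we have $b^{2\alpha-1}\le b^{-\alpha}\le\varepsilon$, and (4.1) follows. Condition (c) is automatic because $\varepsilon b^\alpha\ge1$.

Consider words of length $L=\lceil\varepsilon^{-1}\log_2(4b)\rceil$ in $q=\lceil6/\varepsilon\rceil$ letters, and put $v=\lceil\varepsilon L\rceil$. The fraction of words agreeing with a given word in at least $v$ places is at most

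$$\binom Lvq^{-v}\le\Big(\frac{3L}{vq}\Big)^v\le2^{-v}\le\frac1{4b}.$$

We can therefore choose successively $4b$ words $w_0,\dots,w_{4b-1}$, any two agreeing in fewer than $\varepsilon L$ places. Let $u^j$ equal $1/L$ on

$$\{(j\bmod4,\ i,\ w_{j\bmod4b}(i)):1\le i\le L\}$$

and zero elsewhere. Then (a) and (b) hold with $m=4Lq$. The carrier has $12Lq=O(\alpha^{-1}R^2\log(2R))$ components. Q.E.D.

**Theorem 4.2:** Suppose there is an $\alpha$-carrier for $W_R$ with $m$ components.

(i) Every $\alpha$-Hölder real function $F$ on $[0,1]^n$ is the sum of the components of an $\alpha$-Hölder, strictly $W_R$-quasiconcave function with $nm$ components.

(ii) Every real function $F$ on $[0,1]$ with $\operatorname{Var}_{1/\alpha}(F)<\infty$ is the sum of the components of a bounded $W_R$-quasiconcave function with $m$ components.

**Proof:** (i) Let $\gamma$ be the carrier, and put $\Gamma(x)=(\gamma(x_1),\dots,\gamma(x_n))$. Additivity of $\mu$ gives

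$$\mu(\Delta_\Gamma)\ge c\sum_i|x_i-y_i|^\alpha\ge c|x-y|^\alpha.$$

Let $H$ be a Hölder constant of $F$, and put $f=M\Gamma+(F,0,\dots,0)$. Its components sum to $F$. By (2.1),

$$\mu(\Delta_f)\ge(Mc-2RH)|x-y|^\alpha,$$

so any $M>2RH/c$ suffices.

(ii) We use the standard reparametrization by variation (see [4]). After scaling, assume $\operatorname{Var}_{1/\alpha}(F)\le1$. Let $\tau(x)$ be the $(1/\alpha)$-variation of $F$ on $[0,x]$. Then $\tau$ is nondecreasing with values in $[0,1]$, and $|F(x)-F(y)|\le|\tau(x)-\tau(y)|^\alpha$.

For $f=M\gamma\circ\tau+(F,0,\dots,0)$ we obtain

$$\mu(\Delta_f)\ge(Mc-2R)|\tau(x)-\tau(y)|^\alpha,$$

which is nonnegative for large $M$. Q.E.D.

Theorems 3.1, 4.1(i) and 4.2(ii) together give the counterpart of Jordan's theorem announced in the introduction.

**Theorem 4.3:** Let $\ell_n(\alpha,R)$ be the least $\ell$ such that every $\alpha$-Hölder real function on $[0,1]^n$ is the sum of the components of a continuous $W_R$-quasiconcave function into $E^\ell$. For $0<\alpha<1$ there are positive constants, depending only on $\alpha$, such that

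$$c_\alpha R^{2/(1+\alpha)}\le\ell_n(\alpha,R)\le C'_\alpha\,n\,R^{2/(1+\alpha)}.$$

For $\alpha=1$, $\ell_n(1,R)=n+1$.

**Proof:** Let $\alpha<1$. The upper bound follows from Theorems 4.1(i) and 4.2(i).

For the lower bound, take any $\alpha$-carrier. The index of a vector function is the largest index of its components, so some component $\phi$ is $\alpha$-Hölder with index $1/\alpha$. Suppose $F(x)=\phi(x_1)$ is represented with $\ell$ objectives. Restricting to the edge along the $x_1$-axis gives $\sigma(\ell,R)\ge1/\alpha$. Hence (3.3) fails, which is the lower bound.

For $\alpha=1$, put $\Gamma(x)=(x_1,\dots,x_n,-\sum_ix_i)$. Then $\Delta_\Gamma\ge0$, and

$$\mu(\Delta_\Gamma)=\tfrac12\|\Gamma(x)-\Gamma(y)\|\ge\tfrac12|x-y|.$$

The proof of Theorem 4.2(i) shows that $n+1$ objectives suffice.

Finally, let $z$ be the center of the cube. Suppose $F(x)=|x-z|$ is represented by a continuous $f$ with $\ell\le n$. The Borsuk–Ulam theorem [11] states that a continuous map from an $(n-1)$-sphere to $E^{n-1}$ identifies two antipodal points. So a small sphere about $z$ contains antipodal points $x,y$ with $f_i(x)=f_i(y)$ for all $i<\ell$.

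Then $f(x)\wedge f(y)$ equals $f(x)$ or $f(y)$. The components of $\Delta_f(x,z,y)$ therefore sum to $F(z)-F(x)<0$. This contradicts $\Delta_f\in W_R$. Q.E.D.

For componentwise quasiconcave objectives, the last obstruction is closely related to the dominator theorem of Carrizosa and Plastria [2].

**Theorem 4.4:** Let $R\to\infty$, with $\ell\ge2$ and $\log\ell/\log R\to\beta\in[0,\infty)$.

(i) If $\beta\le1$, then $\sigma(\ell,R)\to1$.

(ii) If $1<\beta<2$, then $\sigma(\ell,R)\to\beta/(2-\beta)$.

(iii) If $\beta\ge2$, then $\sigma(\ell,R)\to\infty$ and $\sigma(\ell,R)=R^{\beta-2+o(1)}$.

The same statements hold for the supremum of the Hausdorff dimensions of the sets of $W_R$-nondominated points of bounded $W_R$-quasiconcave functions $f:[0,1]\to E^\ell$.

**Proof:** Fix $\alpha\in(0,1)$. If $\beta<2/(1+\alpha)$, Theorem 3.1 eventually gives $\sigma<1/\alpha$. If $\beta>2/(1+\alpha)$, Theorem 4.1(i) eventually gives $\sigma\ge1/\alpha$. Since $\sigma\ge1$, this proves (i), (ii) and the divergence in (iii).

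Theorem 3.2 gives the upper estimate in (iii). The lower estimate is trivial for $\beta=2$. For $\beta>2$, apply Theorem 4.1(ii) with $\alpha=CR^2\log(2R)/\ell$, which tends to zero.

If $f([0,1])$ contains $N$ points at mutual distances at least $\delta$, then $(N-1)\delta^s\le\operatorname{Var}_s(f)$. So the dimension of the image is at most the index of $f$.

Conversely, the lower bounds above are attained by carriers, or by $f(x)=(x,-x,0,\dots,0)$ for the bound $1$. These functions have component sum zero, so every point of their images is nondominated. In each case the dimension of the image equals the index. Q.E.D.

## 5. An Illustrative Example

A single level of the construction already shows the mechanism. Take the vectors $u^j$ from the proof of Theorem 4.1(i), now with $q=101$ and $r=2$. Put $N=101^3-1$ and

$$g(x)=\sum_j\varphi(x-j)\,u^j,\qquad0\le x\le N.$$

There are $\ell=4\cdot101^2=40{,}804$ objectives, each with values in $[0,1/101]$.

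Let $x\le z\le y$. If $y-x<2$, then $\Delta_g\ge0$, as in Lemma 4.1. If $y-x\ge2$, then $\|g(x)\wedge g(y)\|\le8/101$, because distinct polynomials of degree at most two agree at most twice. In that case $\mu(\Delta_g)\ge1-8R/101$. Hence $g$ is $W_{12}$-quasiconcave.

Ordinary quasiconcave objectives with these ranges could have total variation at most $2\ell/101=808$. The variation of $g$ is $2N=2{,}060{,}600$, and an average objective has about $2{,}550$ peaks. The cone permits this because any one triple $x,z,y$ detects a valley in only a few objectives.

The sequence $u^0,\dots,u^N$ is $(2/101)$-unimodal. Lemma 3.2(i) bounds its variation by $2424+16N$, about eight times the true value.

## 6. Concluding Remarks

Because Definition 2.2 is monotone in the cone, the regularity theorems apply to every $W\subset W_R$. The representations of Theorem 4.2 apply to every $W\supset W_R$. For suitable $R$, this includes every cone $-V^*$ constructed as in [3] from finitely many strictly positive normals. The cone in the example of [3] is exactly $W_R$, with $R=\sqrt{8/3}$, after the first objective is multiplied by $\sqrt6$.

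Results for ordinary quasiconcave objectives, such as Warburton's connectedness theorems [12], start from a strong restriction on each objective. Under bounded trade-offs, the strength of cone quasiconcavity depends on how $\ell$ compares with $R$. On a logarithmic scale, nearly all the regularity survives up to $\ell=R$. It is then lost at the rate $\alpha=2/\beta-1$, and no positive exponent remains in the limit at $\ell=R^2$.

Two quantitative questions remain open: the dependence on $n$ in Theorem 4.3 for $\alpha<1$, and the factor of order $\log^2R$ between Theorems 3.2 and 4.1(ii).
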